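# Connectivity Is Not Expressive Enough: Treewidth and Uniform Approximability of Sparse Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Transformers let each token attend to only a few others. Every connected sparsity pattern is known to give a universal approximator in $L^p$, which suggests that enough depth can replace any missing connections. We show that this fails when the error must be small on every input, and we identify the property that takes the place of connectivity. Fix the embedding dimension $d$, and allow unlimited depth, heads and hidden units, together with one spare coordinate. We determine on how many coordinates the network can carry out an arbitrary continuous map while preserving the others. For symmetric patterns, this number is $d$ times the *treewidth* of a single layer's pattern, up to a logarithmic factor. Consequently, the Star, Longformer, Fixed and Strided models are not uniformly universal at any depth. They also stay a constant distance away from some dense Transformer, even when given a linear number of padding tokens. In contrast, an expander with $4n$ connections on $n$ tokens comes within a constant factor of dense attention on our measure.

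## 1 Introduction

Self-attention (Vaswani et al., 2017) compares all $n^2$ pairs of tokens in a sequence. Sparse Transformers reduce this cost by keeping a prescribed set of pairs, such as local windows, strides, or links to a few global tokens (Child et al., 2019; Guo et al., 2019; Beltagy et al., 2020; Zaheer et al., 2020).

These patterns are designed so that information can pass between any two tokens in a few hops. Yun et al. (2020b) gave this principle a theoretical basis. Under connectivity conditions, they proved that sparse Transformers approximate all continuous sequence-to-sequence maps in $L^p$ for $p<\infty$, with $O(n)$ connections per layer and no increase in embedding dimension. Cheng et al. (2025) showed that connectivity alone suffices. In this theory all connected patterns have the same expressive power, and they can differ only in the size of the network they need.

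An $L^p$ guarantee, however, allows large errors on a small set of inputs. To replace one model by another, we would like the two to agree on every input. Can a sufficiently deep sparse Transformer always match a dense one in this sense? If it cannot, which property of the pattern decides what it can express?

### 1.1 Summary of contributions

We answer both questions at fixed embedding dimension, as in Yun et al. (2020b).

- We prove a limit on uniform approximation in terms of the pathwidth of the individual layers (Theorem 1). It holds at every depth and for arbitrary continuous local computations. The error it forces is an absolute constant.
- We prove a uniform approximation theorem for softmax Transformers in terms of treewidth (Theorem 2). The two bounds match up to $O(\log n)$ for all connected symmetric patterns.
- We deduce that a pattern of small width needs about as many padding tokens to imitate another pattern as that pattern's treewidth (Corollary 4). To our knowledge, this is the first separation between connected sparse attention and dense attention that holds with unlimited depth, heads, hidden units and precision.
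- We evaluate the bounds, up to constant factors, for standard patterns (§3.4). The universality theorem of Yun et al. (2020b) fails at $p=\infty$ for Star, Longformer, Fixed and Strided.

## 2 Preliminaries and related works

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. For $X\in\mathbb R^{d\times n}$, the column $X_k$ is the $k$-th token, and $X_{\mathcal S}$ collects the columns indexed by $\mathcal S$. We identify $\mathbb R^{d\times n}$ with $\mathbb R^N$, where $N=dn$. The norm $\|\cdot\|$ is the maximum norm, and $S^t\subset\mathbb R^{t+1}$ is the Euclidean unit sphere.

### 2.2 Sparse Transformers and their approximation power

A *sparsity pattern* specifies sets $\mathcal A_k\subseteq[n]$ with $k\in\mathcal A_k$. Token $k$ *attends to* the tokens in $\mathcal A_k$. Following Yun et al. (2020b), a network cycles through a finite family $\mathcal A$ of patterns $\{\mathcal A^l_k\}$, using the blocks

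$$
\begin{aligned}
\mathrm{SAttn}^l(X)_k&=X_k+\sum_{i=1}^h W_O^iW_V^iX_{\mathcal A_k^l}\;\rho\big[(W_K^iX_{\mathcal A^l_k})^TW_Q^iX_k\big],\\
\mathrm{STB}^l(X)&=\mathrm{SAttn}^l(X)+W_2\,\mathrm{ReLU}\big(W_1\,\mathrm{SAttn}^l(X)\big).
\end{aligned}
$$

Biases are allowed, and a trainable positional embedding is added to the input. An *$\mathcal A$-Transformer* is such a network with $\rho$ equal to softmax. Its depth, number of heads, head size and hidden width are unrestricted.

The universality theorems for dense attention (Yun et al., 2020a) and sparse attention (Yun et al., 2020b; Zaheer et al., 2020; Cheng et al., 2025) concern $L^p$ error. Uniform approximation is available when the embedding is enlarged (e.g., Furuya et al., 2025). Existing lower bounds for sparse attention restrict depth, size, precision or running time (Zaheer et al., 2020; Sanford et al., 2024; Alman and Yu, 2025; Ye et al., 2026).

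### 2.3 Approximation and computation with limited width

For narrow multilayer perceptrons, uniform approximation can be harder than $L^p$ approximation (Johnson, 2019; Park et al., 2021). Building on Teshima et al. (2020), Hwang (2023) related their minimum width to the approximation of maps by embeddings. He also showed that width four is needed for maps of the plane. Zhou et al. (2026) apply this approach to residual networks. We use the same viewpoint. Obstructing such embeddings by a double cover is a classical idea in topology; see Melikhov (2004).

Pathwidth appears in the work of Bridoux (2018) on finite automata networks, where it bounds the memory needed to turn one parallel update into a sequential one. Our Lemma 6 is a continuous version of that idea, using reversible updates as in Gomez et al. (2017). Our positive result uses the shifted grids of Kolmogorov's superposition theorem (see Ostrand, 1965) and the havens of Seymour and Thomas (1993).

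## 3 Uniform approximation theorems for sparse Transformers

### 3.1 A framework for comparing patterns

Call a continuous map $F:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ a *local layer* if, for some $l$, each $F(X)_k$ depends only on $X_{\mathcal A_k^l}$. A *local network* is any finite composition of local layers. This class contains the $\mathcal A$-Transformers. It also allows any continuous probability map, continuous token-wise normalization, and relative or rotary positional encodings.

A *task* divides the $N$ coordinates into three groups:

- (*Working coordinates*) There are $j$ coordinates $x$, to which a given continuous map $f:[-1,1]^j\to\mathbb R^j$ must be applied.
- (*Blank coordinates*) There are $b$ coordinates whose input is zero and whose output is ignored. They model padding tokens and unused embedding dimensions.
- (*Carried coordinates*) The remaining coordinates $w$ hold other data and must be preserved.

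Write $g^\circ$ for the non-blank outputs of a network $g$. Its *error* on the task is

$$
\max_{(x,w)\in[-1,1]^{N-b}}\big\|g^\circ(x,w,0)-(f(x),w)\big\| .
$$

The *capacity* $\mathrm{cap}(\mathcal A,b)$ is the largest $j$ such that $\mathcal A$-Transformers achieve arbitrarily small error on every task with $j$ working and $b$ blank coordinates. Uniform universality means that the capacity equals $N-b$.

### 3.2 Width parameters of sparsity patterns

**Pathwidth.** Order the tokens of one pattern. For each prefix of the order, count the tokens in the prefix to which some later token attends. The *pathwidth* of the pattern is the largest such count, minimized over orders. For symmetric patterns this is the usual pathwidth (Kinnersley, 1992).

**Treewidth.** The *treewidth* of a pattern is that of the graph joining two tokens when each attends to the other.

Let $\mathrm{pw}=\mathrm{pw}(\mathcal A)$ and $\mathrm{tw}=\mathrm{tw}(\mathcal A)$ be the maxima of these parameters over the patterns in $\mathcal A$. Each pattern is measured separately. We always have $\mathrm{tw}\le\mathrm{pw}$, and for symmetric patterns $\mathrm{pw}=O(\mathrm{tw}\log n)$ (Korach and Solel, 1993).

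We use treewidth through the following characterization. A *$t$-haven* in a graph assigns to each vertex set $Z$ with $|Z|\le t$ a nonempty connected set $\beta(Z)$ disjoint from $Z$, such that

$$Z\subseteq Z'\quad\Longrightarrow\quad\beta(Z')\subseteq\beta(Z).$$

A graph has a $t$-haven if and only if its treewidth is at least $t$ (Seymour and Thomas, 1993).

Finally, $\mathcal A$ is *connected* if the union of its patterns is a strongly connected directed graph. The assumptions of Yun et al. (2020b) imply this.

### 3.3 Treewidth determines capacity

The first theorem limits all local networks.

**Theorem 1.** *Let $t=b+d(\mathrm{pw}+1)$, and fix any $j$ working and $b$ blank coordinates.*

1. *If $j\ge2t+1$, there are a continuous $f$ and an $\epsilon>0$ such that every local network has error at least $\epsilon$.*
2. *There is an absolute constant $C_0$ such that, if $j\ge C_0t$, we can take $f:[-1,1]^j\to[-1,1]^j$ and $\epsilon=1/3$.*

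For comparison, the zero network has error at most $1$ in part 2. The second theorem shows that ordinary softmax attention nearly attains this limit.

**Theorem 2.** *Let $\mathcal A$ be connected, $d\ge4$ and $b\ge1$. Suppose that*

$$j\le\max\big\{b,\ \lfloor d/4\rfloor(\mathrm{tw}+1)-2\big\}.$$

*For every task with $j$ working and $b$ blank coordinates, and every $\epsilon>0$, some $\mathcal A$-Transformer with heads of size one has error at most $\epsilon$.*

The depth, the number of heads and the hidden width in Theorem 2 depend on the task and on $\epsilon$. Combining the theorems gives the following bounds.

**Corollary 3.** *There is an absolute constant $c>0$ such that, for connected $\mathcal A$, $d\ge4$ and $1\le b\le N/2$,*

$$c\big(b+d(\mathrm{tw}+1)\big)\ \le\ \mathrm{cap}(\mathcal A,b)\ \le\ 2\big(b+d(\mathrm{pw}+1)\big).$$

The theorems also compare two architectures directly. Let $\mathcal B$ be a family of patterns on $n+s$ tokens. We run a $\mathcal B$-network on $n$ tokens by appending $s$ zero tokens and discarding their outputs.

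**Corollary 4.** *Let $d\ge4$, and let $\mathcal A$ and $\mathcal B$ be connected. Measure distances uniformly on $[-1,1]^{d\times n}$. There is an absolute constant $c>0$ such that the following hold.*

1. *If $s\ge\mathrm{pw}(\mathcal A)+1$, every $\mathcal A$-Transformer is a limit of $\mathcal B$-Transformers.*
2. *If $s+\mathrm{pw}(\mathcal B)+1\le c\,\mathrm{tw}(\mathcal A)$, some $\mathcal A$-Transformer with values in $[-1,1]^{d\times n}$ is at distance at least $1/4$ from every local network for $\mathcal B$.*

Thus a Star Transformer with a fixed window needs $\Theta(n)$ padding tokens to imitate all dense Transformers. Extra depth cannot substitute for these tokens.

### 3.4 Analysis of existing sparse Transformers

We use the bidirectional Star, Strided and Fixed patterns of Yun et al. (2020b). Strided and Fixed each consist of two patterns. These can alternate between layers (*sequential*) or be merged in every layer (*union*), and we take their stride to be $\sqrt n$. The table gives the capacity for $d\ge4$ and $b=1$. Appendix H verifies its entries.

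| Pattern | Connections per layer | Capacity divided by $d$ |
|---|---|---|
| Star, window $w$ | $\Theta(nw)$ | $\Theta(w)$ |
| Longformer, window $w$, $g$ global tokens | $\Theta(n(w+g))$ | $\Theta(w+g)$ |
| Fixed, sequential or union | $\Theta(n^{3/2})$ | $\Theta(\sqrt n)$ |
| Strided, sequential | $\Theta(n^{3/2})$ | $\Theta(\sqrt n)$ |
| Strided, union | $\Theta(n^{3/2})$ | $\Theta(n)$ |
| Alternating causal and anti-causal masks | $n(n+1)/2$ | $\Theta(1)$ |
| Cubic expander | $4n$ | $\Theta(n)$ |
| Dense | $n^2$ | $\Theta(n)$ |

Neither the number of connections nor the number of hops predicts the last column. The two Strided configurations even use the same connections, yet by Corollary 4 the sequential one cannot imitate the union at any depth when $n$ is large. Expander patterns, as used by Shirzad et al. (2023), have an advantage that a few global tokens cannot supply.

Taking $j=N-b$ in Theorem 1 gives the following, for every $d\ge1$.

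**Corollary 5.** *Without blank coordinates, local networks are not uniformly universal if $n\ge2\,\mathrm{pw}+3$. If $\mathrm{pw}=o(n)$, uniform universality requires at least $(1/3-o(1))N$ blank coordinates.*

This also constrains the known $L^p$ constructions. Functions with a common Lipschitz bound that converge in $L^p$ on a cube converge uniformly. Hence, for the targets of Theorem 1 with $b=0$, every sequence of local networks converging to the target in $L^p$ has unbounded Lipschitz constants.

## 4 Proof sketch and discussion

This section derives the theorems from six lemmas, which are proved in the appendix.

### 4.1 Sketch of proof of Theorem 1

**Step 1.** A local network can be made injective with a number of extra coordinates that does not depend on its depth.

**Lemma 6.** *For every local network $g$, compact $K\subset\mathbb R^N$ and $\eta>0$, there is a continuous injection $G:K\to\mathbb R^N\times\mathbb R^{d(\mathrm{pw}+1)}$ with $\|G-(g,0)\|\le\eta$ on $K$.*

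**Step 2.** We give a criterion that rules out such injections. Call a continuous map $f:[-1,1]^D\to\mathbb R^D$ *$(t,\epsilon)$-twisted* if there are continuous maps $x:S^t\times[-1,1]^D\to[-1,1]^D$ and $\kappa:S^t\to\mathbb R^D$ such that, for all $\xi$ and $v$,

$$\kappa(-\xi)=\kappa(\xi),\qquad f(x(\xi,v))=\kappa(\xi)+\epsilon v,\qquad x(\xi,v)\ne x(-\xi,-v).$$

Such a map identifies the antipodal points of a sphere in a way that is stable under perturbation.

**Lemma 7.** *If $f$ is $(t,\epsilon)$-twisted, every continuous injection $(G_1,G_2):[-1,1]^D\to\mathbb R^D\times\mathbb R^t$ satisfies $\max\|G_1-f\|\ge\epsilon$.*

**Step 3.** Twisted maps exist on $O(t)$ coordinates.

**Lemma 8.** *Let $t\ge1$. For some $\epsilon\in(0,1]$ there is a $(t,\epsilon)$-twisted map with $D=2t+1$. There is also a $(t,1/3)$-twisted map with values in $[-1,1]^D$ and $D\le C_0t$, where $C_0$ is an absolute constant.*

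Take $f$ from Lemma 8, and extend it by the identity on all other non-blank coordinates. It remains twisted, since we may set $x=\epsilon v$ and $\kappa=0$ on those coordinates. Suppose a local network had error below $\epsilon$. Apply Lemma 6 with small $\eta$ to the inputs whose blank coordinates are zero. Let $G_1$ be the non-blank outputs and $G_2$ the remaining $b+d(\mathrm{pw}+1)=t$ coordinates. This contradicts Lemma 7. ∎

### 4.2 Sketch of proof of Theorem 2

Assume throughout that $d\ge4$ and that $\mathcal A$ is connected. A *pairwise layer* for pattern $l$ has the form

$$F(X)_k=\psi_k(X_k)+\sum_{i\in\mathcal A_k^l\setminus\{k\}}\psi_{ki}(X_k,X_i),$$

where all the functions are continuous. A map on a compact set is *reachable* if it is a uniform limit of compositions of pairwise layers. A map on $\mathbb R^N$ is reachable if all its restrictions to compact sets are. Reachability is preserved by uniform limits and by composing with a reachable map on $\mathbb R^N$.

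**Step 1.** Softmax attention implements pairwise layers without extra coordinates.

**Lemma 9.** *Every reachable map on a compact set is a uniform limit of $\mathcal A$-Transformers with heads of size one.*

**Step 2.** Connectivity suffices for all smooth changes of coordinates.

**Lemma 10.** *Affine maps of $\mathbb R^N$ are reachable. So is the restriction to a cube $[-a,a]^N$ of any smooth embedding of a neighborhood of that cube into $\mathbb R^N$.*

This settles the case $j\le b$. We add a polynomial approximation of $f(x)$ to $j$ blank coordinates, which is a diffeomorphism, and exchange them with the working coordinates.

**Step 3.** Treewidth allows the network to merge distant inputs. This is the main step.

**Lemma 11.** *Let $\nu\le\lfloor d/4\rfloor(\mathrm{tw}+1)-1$. Let $\iota$ be a smooth local diffeomorphism from a neighborhood of $[-1,1]^\nu$ to $\mathbb R^\nu$. Then $(x,w)\mapsto(\iota(x),w)$ is reachable on $[-1,1]^N$.*

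To finish, we use Hirsch's immersion theorem in its $C^0$-dense form: every continuous map $\mathbb R^j\to\mathbb R^{j+1}$ can be uniformly approximated by smooth immersions (Hirsch, 1959; Eliashberg and Mishachev, 2002). Extend $f$ to $\mathbb R^j$, and let $\iota_0$ be an immersion close to $(f,0)$, with unit normal field $\mathbf n$. For small $\lambda>0$, the map

$$\iota(x,s)=\iota_0(x)+\lambda s\,\mathbf n(x)$$

is a local diffeomorphism near $[-1,1]^{j+1}$. Apply Lemma 11 with $\nu=j+1$ to the working coordinates and one blank coordinate $s$. Their positions do not matter, because coordinate permutations are reachable. At $s=0$ the working output is close to $f(x)$, and the carried coordinates are preserved. Lemma 9 now gives the required Transformer. ∎

### 4.3 Key challenges in the proof

The constructive $L^p$ proofs quantize the input and ignore the thin regions between cells. A uniform approximator must also be correct in those regions. Quantization would destroy the carried coordinates as well.

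Nor can we simply place a dense computation inside the pattern. A cubic graph has clique minors of size only $O(\sqrt n)$, whereas we need capacity of order $n$ from a cubic expander.

Our construction labels the local inverses of $\iota$ and then erases all the labels in a single layer. Each label is defined only over small cells, so it must be switched off near a cell boundary. While this happens, a neighbor in the pattern must hold a readable label from which it can be recovered. In dimension $\nu$, up to $\nu$ labels may be unavailable at once. A $\nu$-haven lets us arrange the switching so that a suitable neighbor always exists.

## 5 Conclusion

At fixed embedding dimension, sparsity patterns differ in uniform expressive power even at unlimited depth. Connectivity suffices for invertible computations. For general continuous computations, capacity is governed by the width of the individual attention layers as graphs.

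These separations concern a limited residual stream, and Theorem 2 shows that every connected pattern becomes uniformly universal once half the coordinates are blank. They require continuous layers, so they do not cover top-$k$ selection. We leave open the logarithmic gap for general symmetric patterns. We also do not know whether some pattern with $O(n)$ connections is uniformly universal with $o(N)$ blank coordinates.

## A Outline and notation

Appendices B and C prove the lemmas for Theorem 1, and Appendices D–F prove those for Theorem 2. Appendix G proves Corollary 4, and Appendix H verifies the table. We write $B(x,\varrho)$ for an open Euclidean ball.

We use the following published facts.

- (*Borsuk–Ulam*) Every continuous odd map $S^a\to\mathbb R^a$ has a zero.
- (*Kervaire and Milnor, 1963, Lemma 3.5*) A stably trivial vector bundle over a finite complex is trivial if its rank exceeds the dimension of the complex.
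- (*Bollobás, 1988*) For every sufficiently large even $M$, there is a cubic graph on $M$ vertices in which every set $S$ with $|S|\le M/2$ has at least $|S|/6$ outgoing edges. We call it a *cubic expander*.
- (*Leshno et al., 1993*) ReLU networks with one hidden layer are uniformly dense in the continuous maps on a compact subset of Euclidean space.

Suppose $z$ vertices are deleted from a cubic expander. At most $3z$ edges meet them, so the remaining components of size at most $M/2$ contain at most $18z$ vertices in total. Thus, if $19z<M/2$,

$$\text{one remaining component has at least }M-19z\text{ vertices.}\tag{1}$$

## B Proofs of Lemmas 6 and 7

### B.1 Proof of Lemma 6

Adjoin $\mathrm{pw}+1$ registers, each in $\mathbb R^d$ and initially zero. Consider three kinds of instructions:

1. Add a continuous function of the tokens to a register.
2. Exchange a register with a token.
3. Multiply a register by $\delta$.

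For $\delta>0$, each instruction is a homeomorphism of $\mathbb R^{N+d(\mathrm{pw}+1)}$.

We first write a program that computes a local layer $F$ when $\delta=0$. Number the tokens in an order attaining the pathwidth of its pattern. At step $i$, add $F(X)_i$ to a free register. Then consider each token $a\le i$ whose new value is in a register and to which no token after $i$ attends. Exchange that register with token $a$, and multiply the register by $\delta$, which frees it.

Every token to which $i$ attends still has its original value at the start of step $i$. So $F(X)_i$ is a continuous function of the current tokens. After each step at most $\mathrm{pw}$ registers are occupied, so a free one is always available. After step $n$ the state is $(F(X),0)$.

Concatenate these programs over all layers of $g$, and let $G_\delta(X)$ be the result on input $(X,0)$. The sequence of instructions does not depend on $X$ or $\delta$. Hence $G_\delta(X)$ is jointly continuous, $G_0=(g,0)$, and $G_\delta$ is injective for $\delta>0$. Since $K$ is compact, any sufficiently small $\delta>0$ works. ∎

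### B.2 Proof of Lemma 7

Suppose that $G=(G_1,G_2)$ is injective and that $\|G_1-f\|<\epsilon$ everywhere. Set

$$\Phi(\xi,v)=G(x(\xi,v))-G(x(-\xi,-v)).$$

This map is odd and nowhere zero. Since $\kappa$ is even, its first block satisfies $\|\Phi_1(\xi,v)-2\epsilon v\|<2\epsilon$.

On the product of the closed unit ball of $\mathbb R^{t+1}$ with $[-1,1]^D$, define

$$\Psi(r\xi,v)=r\,\Phi(\xi,v)+(1-r)(2\epsilon v,0),\qquad 0\le r\le1.$$

This map is continuous and odd. It is nonzero when $r=1$. When $\|v\|=1$, its first block is at distance less than $2\epsilon$ from a vector of norm $2\epsilon$, so it is again nonzero.

Thus $\Psi$ has no zero on the boundary of the product. Radial projection identifies this boundary with $S^{t+D}$ and respects antipodes. Since $\Psi$ takes values in $\mathbb R^{t+D}$, this contradicts the Borsuk–Ulam theorem. ∎

## C Proof of Lemma 8

### C.1 A target on $2t+1$ coordinates

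View $\xi\in S^t$ as a polynomial of degree at most $t$, and let $\kappa(\xi)\in\mathbb R^{2t+1}$ be the coefficient vector of $\xi^2$. The map $\kappa$ is even. It is an immersion, because its derivative in a direction $\zeta\neq0$ is the nonzero polynomial $2\xi\zeta$.

The normal bundle of $\kappa$ is stably trivial, since the tangent bundle of $S^t$ is. It has rank $t+1$, so it is trivial. The standard sphere $\frac12S^t\subset\mathbb R^{2t+1}$ also has a trivial normal bundle. Matching normal frames extends $\xi/2\mapsto\kappa(\xi)$ to a local diffeomorphism near $\frac12S^t$. Restrict it to a smaller closed neighborhood, and extend it continuously to a map $f$ on the cube.

By compactness, there are $\varrho<1/4$ and $\epsilon\in(0,1]$ such that, for every $\xi$, the map $f$ is a diffeomorphism on $B(\xi/2,2\varrho)$ and

$$\kappa(\xi)+\epsilon[-1,1]^{2t+1}\subset f\big(B(\xi/2,\varrho)\big).$$

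Let $x(\xi,v)$ be the preimage of $\kappa(\xi)+\epsilon v$ in the smaller ball. It is continuous in $(\xi,v)$. The balls for $\xi$ and $-\xi$ are disjoint, so $f$ is $(t,\epsilon)$-twisted.

### C.2 A target with constant error

**An even encoding of the sphere.** Take a cubic expander on $M=O(t)$ vertices, with $M\ge760t$. By (1), deleting at most $2t$ vertices leaves a component of size at least $0.95M$.

Choose $a_1,\dots,a_M\in\mathbb R^{t+1}$ so that any $t+1$ of them are linearly independent. The $(t+1)$-st smallest of the numbers $|a_q\cdot\xi|$ is positive and continuous on $S^t$. Scale the vectors so that it is always at least $1$. Let $u_q(\xi)$ be $a_q\cdot\xi$ clipped to $[-1,1]$. Then $u$ is odd, and all but at most $t$ of its coordinates are $\pm1$. Define the even map

$$P(\xi)=\big(u_q(\xi)u_{q'}(\xi)\big)_{qq'\text{ an edge}}\in[-1,1]^{3M/2}.$$

Suppose that $\|P(\xi)-P(\zeta)\|<2$. Delete the vertices at which $u(\xi)$ or $u(\zeta)$ is not $\pm1$. On each remaining edge, the two entries of $P$ are signs at distance less than $2$, so they agree. Hence $u_q(\xi)u_q(\zeta)$ has a common value $\sigma(\xi,\zeta)\in\{\pm1\}$ on at least $0.95M$ vertices. In particular,

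$$\sigma(\xi,\zeta)\,\langle u(\xi),u(\zeta)\rangle\ge0.9M.\tag{2}$$

It follows that $\sigma$ is locally constant where it is defined, and odd in each argument. Any three sets of $0.95M$ vertices intersect, so

$$\sigma(\xi,\zeta)=\sigma(\xi,\xi')\,\sigma(\xi',\zeta)\tag{3}$$

whenever all three signs are defined.

**Two separated branches.** For $\|y-P(\xi)\|\le1/2$, put

$$Z_0(\xi,y)=\int_{S^t}\max\{0,1-\|y-P(\zeta)\|\}\;\sigma(\xi,\zeta)\,u(\zeta)\,d\zeta .$$

The weight vanishes unless $\|P(\xi)-P(\zeta)\|<3/2$, so $Z_0$ is well defined and continuous. The weight is positive near $\zeta=\xi$, so (2) gives $\langle Z_0,u(\xi)\rangle>0$. Let $Z=Z_0/\|Z_0\|$. Then $Z(-\xi,y)=-Z(\xi,y)$. By (3), the unordered pair $\{\pm Z(\xi,y)\}$ depends only on $y$.

**The target.** For $v=(v_1,v_2)\in[-1,1]^{3M/2}\times[-1,1]^M$, set $y=P(\xi)+v_1/2$ and

$$x(\xi,v)=\big(y,\ Z(\xi,y)+v_2/2\big),\qquad f(x(\xi,v))=(y,\ v_2/2).$$

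For each $y$, the closed cubes of radius $1/2$ around $Z$ and $-Z$ are disjoint. This shows that $f$ is well defined on the image of $x$, and that $x(\xi,v)\neq x(-\xi,-v)$. The domain of $x$ is compact, so $x$ is a quotient map onto its image, and $f$ is continuous there.

Extend $f$ by Tietze's theorem to a map of $[-3/2,3/2]^{5M/2}$ into itself. We have $f(x(\xi,v))=(P(\xi),0)+v/2$. Scaling the domain and range by $2/3$ gives a $(t,1/3)$-twisted map on $5M/2=O(t)$ coordinates. ∎

## D Proof of Lemma 9

Let $C\in\mathbb R^{d\times n}$ have columns $c_k=(k,k^2,k^3,k^4,0,\dots,0)$. We store a state $X$ as $U=X+RC$, where $R$ is large. All estimates below are uniform for $X$ in a fixed compact set.

### D.1 Isolating one connection

Fix a pattern and tokens $k\ne i$ with $i\in\mathcal A_k$. There is a nonempty open set of $\theta\in\mathbb R^d$ for which the numbers $\theta\cdot c_a$ are distinct, with the largest at $a=k$ and the second largest at $a=i$. Such vectors are obtained by perturbing the coefficients of the polynomial $-(a-k)^2(a-i)^2$.

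For a token $e$ with $|\mathcal A_e|\ge2$, let $\Delta_e>0$ be the gap between the two largest values of $\theta\cdot c_a$ over $a\in\mathcal A_e$. Put $\Delta=\Delta_k=\theta\cdot(c_k-c_i)$. Choose $\omega\in\mathbb R^d$ such that

$$\big(1+\omega\cdot(c_e-c_k)\big)\Delta_e>\Delta\quad\text{for all such }e\neq k.\tag{4}$$

A large positive multiple of $-\theta$ works. The admissible pairs $(\theta,\omega)$ therefore form a nonempty open set.

Consider the head of size one whose key and value at token $a$ both equal $\theta\cdot U_a$, and whose query at token $e$ is

$$Q_e=1+\omega\cdot(U_e-Rc_k)/R=1+\omega\cdot(c_e-c_k)+\omega\cdot X_e/R.$$

Call its output $H_e$, and let $H^*_e=\max_{a\in\mathcal A_e}\theta\cdot U_a$. If $|\mathcal A_e|=1$, then $H_e=H_e^*$. Otherwise, let $\Lambda_e=R\Delta_e+O(1)$ be the gap between the two largest keys. All other keys are smaller by a further amount of order $R$, so

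$$H_e^*-H_e=(1+o(1))\,\Lambda_e\exp(-Q_e\Lambda_e)\qquad(R\to\infty).$$

At $e=k$ we have

$$Q_k\Lambda_k=R\Delta+\theta\cdot(X_k-X_i)+\Delta\,\omega\cdot X_k+o(1).$$

Together with (4), this gives

$$\frac{\exp(R\Delta)}{R\Delta}\,(H_e^*-H_e)\ \longrightarrow\ \mathbf 1\{e=k\}\exp\big(\theta\cdot X_i-(\theta+\Delta\omega)\cdot X_k\big).$$

For each fixed large $R$, a second head with a large constant query approximates $H^*$ as closely as desired.

The exponent vectors $(\theta,-\theta-\Delta\omega)$ fill an open subset of $\mathbb R^{2d}$. Differentiating in these vectors shows that the closed span of the exponentials contains a fixed exponential times every polynomial in $(X_i,X_k)$. It therefore contains every continuous function of $(X_i,X_k)$.

Now sum over connections and output coordinates. For all sufficiently large $R$, one attention layer adds any prescribed sums $\sum_{i\in\mathcal A_k\setminus\{k\}}\psi_{ki}(X_k,X_i)$ to the tokens, to any prescribed accuracy.

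### D.2 Composing the layers

Let $F$ be a pairwise layer. If $|\mathcal A_k|\ge2$, absorb $\psi_k(X_k)-X_k$ into one of the pair terms, so that the attention layer performs the whole update of token $k$. Otherwise, leave $\psi_k$ to the feed-forward layer.

For large $R$, different tokens lie in disjoint compact sets after the attention layer. One feed-forward layer can then approximate a different continuous map on each of these sets. Thus, for any $R'$, one block approximates

$$X+RC\ \longmapsto\ F(X)+R'C.$$

For a composition of pairwise layers, apply this construction on compact neighborhoods of the successive images. Let $R'$ be the offset required by the next layer, and let it be zero at the last layer. The positional embedding supplies the first offset. Blocks with zero weights skip unwanted patterns in the cycle. The pairwise layers are uniformly continuous on compact sets, so the total error tends to zero with the errors of the blocks. ∎

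## E Proof of Lemma 10

**Affine maps.** A pairwise layer can translate or rescale any coordinate. It can also add to a coordinate any multiple of another coordinate in the same token or in an attended token. Since $\mathcal A$ is connected, commutators of these shears along directed paths give every elementary shear. Shears, diagonal maps and translations generate all affine maps.

**Ridge steps.** Consider a map $x\mapsto x+a\,\mathrm{ReLU}(\theta\cdot x+\theta_0)$. In a suitable basis, $a$ is a multiple of the first basis vector, and $\theta\cdot x$ depends only on the first two coordinates. The map then acts within one token, so it is reachable.

**Embeddings.** The rest is a standard flow argument; compare Teshima et al. (2020). After composing with an affine map, we may assume that the embedding $e$ satisfies $e(0)=0$ and $De(0)=I$. The maps $e_s(x)=e(sx)/s$, with $e_0$ the identity, form a smooth isotopy of embeddings near the cube. By isotopy extension, $e$ agrees on the cube with the time-one map of a smooth, compactly supported, time-dependent vector field.

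Approximate this field uniformly on a large ball by one that is piecewise constant in time and, on each piece, a finite sum of fields $a\,\mathrm{ReLU}(\theta\cdot x+\theta_0)$. By Grönwall's inequality, the time-one maps are close. The flow of a finite sum of Lipschitz fields is a uniform limit, on compact sets, of compositions of Euler steps for the summands. These are ridge steps. ∎

## F Proof of Lemma 11

Choose a pattern of treewidth $\mathrm{tw}$. Split each token into $\lfloor d/4\rfloor$ *channels* of four coordinates, leaving any remainder unused. Number the channels $1,\dots,M$. Let $\Gamma$ be the graph joining two channels if they belong to the same token or to tokens that attend to each other. Write $\Gamma[q]$ for $q$ together with its neighbors.

The graph $\Gamma$ has a $\nu$-haven $\beta$. Indeed, a set $Z$ of at most $\nu$ channels contains all the channels of at most $\mathrm{tw}$ tokens. Apply a $\mathrm{tw}$-haven of the pattern to those tokens, and let $\beta(Z)$ consist of the channels outside $Z$ in the resulting set of tokens. This set is nonempty and connected, and it shrinks as $Z$ grows.

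### F.1 A cover adapted to the graph

**Lemma 12.** *For every $\lambda>0$ there are open sets $V_q\subset\mathbb R^\nu$ and smooth functions $\alpha_q,\gamma_q\ge0$ supported in $V_q$, for $q\in[M]$, with the following properties.*

1. *Each $V_q$ is a locally finite union of open cubes of side less than $\lambda$ with disjoint closures.*
2. *At every point, some $\gamma_q$ is positive.*
3. *The function $\chi_q=\alpha_q\sum_{q'\in\Gamma[q]}\gamma_{q'}$ equals $1$ wherever $\gamma_q>0$.*

*Proof.* Measure the distance to the $q$-th shifted grid by

$$D_q(y)=\frac{10M}{\lambda}\min_{i\le\nu}\ \mathrm{dist}\big(y_i,\ \lambda(\mathbb Z+q/M)\big).$$

The sets $V_q=\{D_q>1/2\}$ satisfy property 1. Each coordinate $y_i$ is within $0.4\lambda/M$ of at most one of the $M$ shifted lattices. Hence, for $s\le4$, the set $Z_s(y)=\{q:D_q(y)\le s\}$ has at most $\nu$ elements. Define

$$W_q^s=\{y:q\in\beta(Z_s(y))\}.$$

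If $\|y-y'\|\le\lambda/(10M)$, then $Z_3(y)\subseteq Z_4(y')$. By monotonicity of $\beta$, the set $W_q^3$ therefore contains a uniform neighborhood of $W_q^4$. Choose a continuous $r_q:\mathbb R^\nu\to[0,2]$ that equals $2$ on $W^4_q$ and vanishes outside $W^3_q$. Set

$$\phi_q(y)=\max_{q=q_0,\dots,q_\ell}\Big(\min\big\{r_{q_\ell}(y),D_{q_0}(y),\dots,D_{q_\ell}(y)\big\}-\frac{\ell}{M}\Big),$$

where the maximum runs over the simple paths of $\Gamma$ starting at $q$, including the path of length zero. This function is continuous. Let $O_q=\{\phi_q>1\}$. Since $\phi_q\le D_q$, we have $\overline{O_q}\subset V_q$.

We first show that $W_q^3\subseteq O_q$. If $y\in W_q^3$, the connected set $\beta(Z_3(y))$ contains both $q$ and the nonempty set $\beta(Z_4(y))$. Take a simple path inside it from $q$ to $\beta(Z_4(y))$. Every $D$-value on this path exceeds $3$, the final $r$-value is $2$, and $\ell<M$. So $\phi_q(y)>1$. In particular, the sets $O_q$ cover $\mathbb R^\nu$.

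Next we show that

$$\overline{O_q}\subseteq\bigcup_{q'\in\Gamma[q]}O_{q'}.\tag{5}$$

Suppose that $\phi_q(y)\ge1$, and take a maximizing path. If $\ell=0$, then $r_q(y)>0$, so $y\in W_q^3\subseteq O_q$. If $\ell\ge1$, deleting the first vertex of the path gives $\phi_{q_1}(y)\ge\phi_q(y)+1/M>1$. This proves (5).

Let $\gamma_q\geq 0$ be smooth and positive exactly on $O_q$. By (5), there is a smooth $\chi_q\ge0$ that equals $1$ on $\overline{O_q}$ and is supported in $V_q\cap\bigcup_{q'\in\Gamma[q]}O_{q'}$. Set $\alpha_q=\chi_q/\sum_{q'\in\Gamma[q]}\gamma_{q'}$, extended by zero. ∎

### F.2 Labeling the local inverses

Let $K$ be a closed cube in the domain of $\iota$ that contains $[-1,1]^\nu$ in its interior. By compactness there are $\varrho,\lambda>0$ such that, for every $x\in K$:

- $\iota$ is defined and injective on $B(x,3\varrho)$;
- $\iota(B(x,\varrho))$ contains every $y$ with $\|y-\iota(x)\|\le\lambda$.

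Apply Lemma 12 with this $\lambda$.

Suppose $x\in K$ and $\iota(x)$ lies in a cube $Q$ of $V_q$. The set $B(x,\varrho)\cap\iota^{-1}(Q)$ is mapped diffeomorphically onto $Q$. We call it the *$q$-sheet* of $x$. As the image of a continuous section over $Q$, it is connected, open and closed in $\iota^{-1}(Q)$. Thus any two $q$-sheets are equal or disjoint.

There are finitely many sheets. Only finitely many cubes meet $\iota(K)$, and the center of each has finitely many preimages in the closed $\varrho$-neighborhood of $K$.

Number the $q$-sheets by distinct integers. When $\iota(x)\in V_q$, let $L_q(x)$ be the number of the $q$-sheet of $x$. This function is locally constant. Also choose a smooth $I_q:\mathbb R^\nu\to\mathbb R$ that takes distinct constant values on the cubes of $V_q$ that meet $\iota(K)$.

When $\iota(x)\in V_q\cap V_{q'}$, the pair $\big(I_q(\iota(x)),L_{q'}(x)\big)$ determines $L_q(x)$. To see this, suppose that $x'$ gives the same pair. Then $x$ and $x'$ lie in one $q'$-sheet, so their distance is less than $2\varrho$. Their $q$-sheets lie in $B(x,3\varrho)$ and are mapped onto the same cube. Injectivity on that ball makes them equal.

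We can therefore choose smooth functions $T_{qq'}:\mathbb R^2\to\mathbb R$ such that

$$T_{qq'}\big(I_q(\iota(x)),z\big)=L_q(x)\quad\text{whenever }x\in K,\ \iota(x)\in V_q\cap V_{q'},\ |z-L_{q'}(x)|\le\tfrac13.\tag{6}$$

This prescribes constant values on finitely many disjoint compact segments.

### F.3 Erasing the labels in one layer

Call the four coordinates of channel $q$ $(z_q,a_q,g_q,i_q)$. Let $F$ subtract

$$R_q=a_q\sum_{q'\in\Gamma[q]}g_{q'}\,T_{qq'}(i_q,z_{q'})$$

from each $z_q$, and leave all other coordinates unchanged. Each summand involves one token or two tokens that attend to each other. So $F$ is a smooth pairwise layer.

Choose $\mu>0$ with $\mu\|\iota(x)\|\le1/4$ on $K$. Define $e_0:\mathbb R^\nu\to\mathbb R^N$ by

$$z_q=\begin{cases}\mu y_q,&q\le\nu,\\0,&q>\nu,\end{cases}\qquad (a_q,g_q,i_q)=\big(\alpha_q(y),\gamma_q(y),I_q(y)\big),$$

with the unused coordinates equal to zero. Since $M>\nu$, this map is well defined and injective.

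For $x\in K$, obtain $e(x)$ from $e_0(\iota(x))$ by adding $\chi_q(\iota(x))L_q(x)$ to each $z_q$. This term is taken to be zero when $\iota(x)\notin V_q$. The map $e$ is smooth in the interior of $K$, because $\chi_q$ is supported in $V_q$.

We claim that

$$F(e(x))=e_0(\iota(x)),\qquad DF(e(x))\text{ is invertible},\qquad e\text{ is injective}.\tag{7}$$

Write $y=\iota(x)$. At $e(x)$, only summands with $\alpha_q(y)\gamma_{q'}(y)>0$ contribute to $R_q$ or to its derivatives in $z$. For such a summand, $y\in V_q\cap V_{q'}$ and $\chi_{q'}(y)=1$. Hence $|z_{q'}-L_{q'}(x)|\le1/4$. By (6), the factor $T_{qq'}$ equals $L_q(x)$, and its derivative in $z_{q'}$ vanishes.

It follows that $R_q=\chi_q(y)L_q(x)$, which is the first claim. It also follows that $\partial R/\partial z=0$ at $e(x)$. Thus $DF(e(x))$ is block triangular with identity diagonal blocks, which is the second claim.

Finally, suppose that $e(x)=e(x')$. Applying $F$ gives $\iota(x)=\iota(x')=y$. Choose $q$ with $\gamma_q(y)>0$. Comparing the coordinates $z_q$ gives $L_q(x)=L_q(x')$. The two points lie in the same sheet and have the same image, so $x=x'$.

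### F.4 Finishing the proof

It remains to preserve the other $N-\nu$ coordinates. Write vectors of $\mathbb R^N$ with $z_1,\dots,z_\nu$ first. For $w\in\mathbb R^{N-\nu}$, define

$$\Theta(y,w)=e_0(y)+(0,w),\qquad E(x,w)=e(x)+DF(e(x))^{-1}(0,w).$$

The first block of $\Theta$ is $\mu y$, so $\Theta$ is a diffeomorphism of $\mathbb R^N$. By (7) and Taylor's theorem,

$$F(E(x,w))=\Theta(\iota(x),w)+O(\|w\|^2),\tag{8}$$

uniformly for $x$ near $[-1,1]^\nu$. At $w=0$, the maps $F\circ E$ and $\Theta\circ(\iota\times\mathrm{id})$ have the same derivative. Hence $DE$ is invertible there.

The map $E$ is injective on the compact set $[-1,1]^\nu\times\{0\}$ and is a local diffeomorphism at each of its points. It therefore embeds a neighborhood of that set. For small $\delta>0$, the map $E_\delta(x,w)=E(x,\delta w)$ embeds a neighborhood of $[-1,1]^N$.

Let $S_\delta(y,w)=(y,w/\delta)$. By (8), uniformly on $[-1,1]^N$,

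$$\big(S_\delta\circ\Theta^{-1}\circ F\circ E_\delta\big)(x,w)=(\iota(x),w)+O(\delta).$$

Here $F$ is a pairwise layer, and the other three maps are reachable by Lemma 10. Letting $\delta\to0$ proves Lemma 11. ∎

## G Proof of Corollary 4

For part 1, use the padding tokens as registers, and run the program of §B.1 with $\delta=0$. Exchanging or clearing a register is a linear map. Adding a continuous function of the tokens to a register is a limit of smooth diffeomorphisms, uniformly on compact sets. Lemmas 9 and 10, applied to $\mathcal B$, give the claim.

For part 2, make one of the original $N$ coordinates blank, and put

$$j=\lfloor d/4\rfloor(\mathrm{tw}(\mathcal A)+1)-2,\qquad t=1+ds+d(\mathrm{pw}(\mathcal B)+1).$$

The hypothesis gives $\mathrm{tw}(\mathcal A)\ge1/c$ and $t\le2cd\,\mathrm{tw}(\mathcal A)$. Since $\lfloor d/4\rfloor\ge d/7$, a sufficiently small $c$ ensures that $j\ge d\,\mathrm{tw}(\mathcal A)/8\ge C_0t$.

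Apply part 2 of Theorem 1 to $\mathcal B$, with $1+ds$ blank coordinates. It gives a task on which every local network for $\mathcal B$ has error at least $1/3$. By Theorem 2, some $\mathcal A$-Transformer has error at most $1/12$ on the same task without the padding tokens. Append a ReLU layer that clips its outputs to $[-1,1]$, which does not increase the error. The triangle inequality gives distance at least $1/4$. ∎

## H Widths of the patterns in §3.4

All the listed families are connected. By Corollary 3, it suffices to bound pathwidth from above and treewidth from below. A clique on $a$ vertices forces treewidth at least $a-1$, which settles the dense case.

**Star.** The first $n-1$ tokens form a ring and attend to tokens within distance $w$, where $1\le w<n/2$. The relay token attends to, and is attended by, every token. Ordering the relay first and then the ring gives $\mathrm{pw}\le2w+1$. Consecutive tokens form a clique, so $\mathrm{tw}\ge w$.

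**Longformer.** Tokens attend within distance $w\ge1$, and $g$ global tokens are joined to all others. Ordering the global tokens first gives $\mathrm{pw}\le w+g$. Cliques give $\mathrm{tw}\ge\max\{w,g-1\}$.

**Fixed.** Let $n=w^2$. One pattern consists of cliques on blocks of $w$ consecutive tokens. In the other, each token attends to itself and to the last token of every block. Ordering these $w$ last tokens first gives $\mathrm{pw}\le2w$, even for the union. The blocks give $\mathrm{tw}\ge w-1$.

**Strided.** Again let $n=w^2$. One pattern is a window extending $\lceil w/2\rceil$ positions to the left and $\lfloor w/2\rfloor$ to the right. The other consists of cliques on the residue classes modulo $w$. In the sequential configuration, $\mathrm{pw}\le w$ and $\mathrm{tw}\ge w-1$.

The union contains an $a\times a$ array whose rows and columns are cliques, where $a=\lfloor w/2\rfloor$. Delete fewer than $a^2/8$ vertices from this array. Fewer than $a/4$ rows lose at least half their vertices. Any two other rows share a surviving column, so one component contains more than half of the array. Choosing this component defines a haven, and hence $\mathrm{tw}=\Omega(n)$.

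**Causal and anti-causal masks.** Each mask has an order in which tokens attend only to themselves and to later tokens. Thus $\mathrm{pw}=0$.

**Cubic expander.** By (1), deleting fewer than $n/38$ tokens leaves a component with more than $n/2$ tokens. These components form a haven, so $\mathrm{tw}=\Omega(n)$.
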